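# The Limits of Robustness to Defective Agents in Submodular Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** A defective agent may appear to perform a task while contributing nothing, and so steer working agents away from it. With $m$ such agents, the best local utility design for covering problems secures a fraction of order $1/m$ of what the working agents could achieve. We show that this rate is a consequence of locality. For monotone submodular welfare and every $m\ge4$, we give a utility design with pure price of anarchy exactly $1/(1+\sqrt m)$. The design requires agents to observe one another's actions rather than only resource counts. When $m$ is a perfect square, no deterministic algorithm has a better guarantee, even with full information and unlimited computation. For other $m$, the reciprocal of the guarantee is within one of optimal. Finally, if the defective agents are fixed before any random choices are made, the best expected guarantee of a centralized randomized algorithm over all monotone submodular welfare functions is $m^{-1/4}$ up to logarithmic factors.

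**Keywords** Price of anarchy · Utility design · Submodular welfare · Defective agents · Max-min fairness

## 1 Introduction

One way to coordinate a team of agents is to give each a utility function and let them settle at an equilibrium. When every agent works as intended, this approach is well understood. Natural utilities secure half of the optimum for any monotone submodular welfare [17], a tuned local rule secures $1-1/e$ in covering problems [7], and optimal local rules for other resource allocation problems can be computed [13].

Ferguson and Marden [4] asked what remains of these guarantees when up to $m$ agents are *stubborn*: they occupy resources and look like any other agent, but produce nothing. For covering problems, they found the optimal local rule, whose guarantee is of order $1/m$, and the trade-off among local rules between nominal and robust performance. They also noted that the value of player-specific utilities was unknown. This leaves a more basic question: how much of the loss is caused by the defective agents, and how much by the form of the design?

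Several related failure models have been studied. In [8], equilibrium guarantees are shown to fall in inverse proportion to the number of agents that cannot observe the others. The authors of [15] show that player-specific local rules cannot prevent that decline in covering problems. Robust submodular maximization [12, 16] compares a solution with others that face their own worst-case deletions, whereas the benchmark of [4] knows which agents work. Deletion-robust maximization [3] uses the stronger benchmark, but chooses its solution after the deletions are revealed. In [5], Fujii shows that $n$ agents with correlated types lose a factor $\Theta(\sqrt n)$ in the worst case by not knowing one another's types. Being defective or not is a special kind of type, for which we find a different exponent.

In Sect. 3, we introduce a design that shares the welfare in a max-min fair way after withholding a reserve. Theorem 1 gives its price of anarchy, which for $m\ge4$ can be tuned to $1/(1+\sqrt m)$. To our knowledge, no guarantee of order better than $1/m$ was known, even for covering. In Sect. 4, we compare this design with arbitrary algorithms. Theorem 3 shows that player-specific local rules cannot exceed $1/(m+1)$ and that no deterministic algorithm can exceed $1/(1+\lfloor\sqrt m\rfloor)$. Theorem 4 treats randomized algorithms facing a defective set fixed in advance. For general monotone submodular welfare, their optimal guarantee is $m^{-1/4}$ up to logarithmic factors.

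## 2 Preliminaries

An *instance* consists of a finite set of agents $M$, pairwise disjoint finite nonempty action sets $\mathcal A_i$, and a welfare function $W:2^E\to\mathbb R_{\ge0}$ on $E=\bigcup_i\mathcal A_i$. Throughout, $W$ is monotone and submodular with $W(\emptyset)=0$. We write $W(X\mid Y)=W(X\cup Y)-W(Y)$, and $u(S)=\sum_{j\in S}u_j$ for a vector $u$. For a joint action $a$ and $S\subseteq M$, let $a_S=\{a_i:i\in S\}$ and $\mathrm{OPT}(S)=\max_aW(a_S)$.

In a *resource allocation problem*, each action selects a set of resources and the welfare is $\sum_r w_r(|a|_r)$. Here $|a|_r$ counts the agents that select $r$, and $w_r$ is concave and non-decreasing with $w_r(0)=0$. Selections by different agents are treated as different elements of $E$. In a *covering problem*, $w_r(k)=v_r$ for all $k\ge1$.

An unknown set $D\subseteq M$ of at most $m$ agents is defective, and the agents in $N=M\setminus D$ are *nominal*. The realized welfare is $W(a_N)$. A *utility design* $U$ gives each agent a utility $U_i(a)$ that does not depend on $D$. We call $a$ an *equilibrium* if

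$$U_i(a)\ge U_i(a_i',a_{-i})\qquad\forall a_i'\in\mathcal A_i,\ i\in N.$$

Nothing is required of the defective agents' actions. The *price of anarchy* is

$$\mathrm{PoA}_m(U)=\inf\frac{W(a_N)}{\mathrm{OPT}(N)},\tag{1}$$

where the infimum is over instances, sets $D$ with $|D|\le m$ and $\mathrm{OPT}(N)>0$, and equilibria $a$. Allowing defective agents to select any set of resources recovers the stubborn agents of [4].

We compare three increasingly general ways to coordinate.

- A design is *local* if $U_i(a)=\sum_{r\in a_i}f_i(w_r,|a|_r)$ in resource allocation problems. These are the designs of [4], extended to allow player-specific rules.
- A design is *decoupled* if, in covering problems where each action is a single resource, $U_i(a)$ depends only on $i$, its resource, the value of that resource, and the set of agents there. Local designs, marginal contribution and the Shapley value are all decoupled.
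- A *planner* sees $m$ and the entire instance, but not $D$, and outputs a joint action $a$. It has *robust guarantee* $\rho$ if $W(a_N)\ge\rho\,\mathrm{OPT}(N)$ for every instance and every $|D|\le m$. It has *nominal guarantee* $\nu$ if the same holds with $\nu$ for $D=\emptyset$.

Any design that always has an equilibrium for $D=\emptyset$ yields a planner, which outputs such an equilibrium. That joint action is an equilibrium for every $D$, so limits on planners apply to all of these designs.

## 3 Robust Utility Design

### 3.1 Max-Min Sharing with a Reserve

Under a local rule, a stubborn agent makes every resource it claims less attractive, however many it claims. Our design limits the total influence of each agent.

Fix $\lambda\ge1$. Given a joint action $a$, call $u\in\mathbb R_{\ge0}^M$ *feasible* if

$$u(S)+(\lambda-1)\max_{j\in S}u_j\le W(a_S)\qquad\text{for every nonempty }S\subseteq M.\tag{2}$$

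Thus every group must appear to produce enough to pay its members and keep a reserve. A *bottleneck* of agent $i$ is a set $S\ni i$ for which (2) is tight and $u_i=\max_{j\in S}u_j$. A feasible vector is *balanced* if every agent has a bottleneck.

For $\lambda=1$, the balanced vector is the lexicographically optimal base of Fujishige [6], a counterpart of the egalitarian allocation of Dutta and Ray [2]. The reserve is what produces the square root below.

**Theorem 1** *Let $\lambda\ge1$ and $m\ge0$. For monotone submodular welfare, the following statements hold.*

(i) *Every joint action $a$ has a unique balanced vector $U^\lambda(a)$, computable in polynomial time from queries to $S\mapsto W(a_S)$. Under the utilities $U^\lambda$, every sequence of strict unilateral improvements is finite, so equilibria exist.*

(ii) *With $\eta=\max\{0,2-\lambda\}$,*

$$\mathrm{PoA}_m(U^\lambda)\ge\frac1{1+\max\{\lambda,\ (m+\eta)/\lambda\}}.\tag{3}$$

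*Equality holds for $\lambda\ge2$, even within covering problems. In particular,*

$$\mathrm{PoA}_m\big(U^{\sqrt m}\big)=\frac1{1+\sqrt m}\qquad\text{for all }m\ge4.$$

Appendix A contains the proof. To see where the bound comes from, let $t$ be the largest utility of a nominal agent. Max-min sharing ensures that each defective agent withholds at most $t$ from all nominal agents together. The reserve ensures that $t\le W(a_N)/\lambda$. Defective agents therefore cost at most $m/\lambda$ times the realized welfare, while the reserve costs a factor of about $\lambda$.

The design is anonymous and needs no knowledge of the other agents' action sets. It does need more information than a local rule, since an agent must know which resources are selected by the same teammate.

When each action is a single resource in a covering problem, the design reduces to

$$U_i^\lambda(a)=\frac{v_r}{|a|_r+\lambda-1}\qquad\text{if $i$ selects }r.\tag{4}$$

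Indeed, (2) holds for sets of agents on one resource and is tight for the set of all agents there. It follows for other sets by summation. Hence $U^\lambda$ is decoupled.

### 3.2 Defective Agents That Change Their Actions

Theorem 1 does not bound the length of an improvement sequence, and a defective agent that keeps moving could prevent convergence. A bidding version of the design removes both difficulties at the cost of a constant factor.

**Proposition 2** *Suppose that the agents share a broadcast channel and know $m$, as well as bounds $0<\tau_-\le\mathrm{OPT}(\{i\})\le\tau_+$ valid for all nominal $i$. There is a protocol that, for arbitrary behavior of the defective agents, ends with*

$$W(a_N)\ge\frac{\mathrm{OPT}(N)}{2+2\sqrt{2m+1}}.$$

*It takes $O(\log(2|M|\tau_+/\tau_-))$ rounds. In each round, every agent bids at most once, using polynomial time and value queries to $W$.*

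The protocol and its analysis are at the end of Appendix A.

## 4 Limits of Robust Design

### 4.1 Deterministic Coordination

We next ask whether another design, or a central authority, could do better.

**Theorem 3** *Let $m\ge1$. The following bounds hold even within covering problems.*

(i) *Every local design, player-specific or not, has $\mathrm{PoA}_m\le1/(m+1)$.*

(ii) *Every decoupled design has $\mathrm{PoA}_m\le1/(1+\sqrt m)$.*

(iii) *The guarantees of every deterministic planner satisfy*

$$\rho\le\frac1{1+\lfloor\sqrt m\rfloor}\qquad\text{and}\qquad\nu\le\frac1{1+m\rho}.\tag{5}$$

Appendix B contains the proof. For every $m\ge4$, the design $U^{\sqrt m}$ is therefore optimal among decoupled designs. If $m$ is also a perfect square, the guarantee of its worst equilibrium equals that of the best deterministic planner.

Table 1 compares these values with the optimal local guarantee for covering. By [4, Appendix B], that guarantee is $f^0(m+1)/(mf^0(m))$, where $f^0(j)=\frac{(j-1)!}{e-1}\sum_{i\ge j}1/i!$ is the rule of [7].

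**Table 1** Guarantees with at most $m$ defective agents

| $m$ | 1 | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|---|
| Optimal local rule of [4], covering | 0.418 | 0.304 | 0.193 | 0.099 | 0.038 | 0.010 |
| Bound (3) with the best $\lambda$, submodular | 0.434 | 0.390 | 0.333 | 0.250 | 0.167 | 0.091 |
| Upper bound for deterministic planners | 0.500 | 0.500 | 0.333 | 0.250 | 0.167 | 0.091 |

The gain in robustness costs nominal performance, and (5) shows that nearly all of this cost is unavoidable. For $2\le\lambda\le\sqrt m$, the design $U^\lambda$ has $1/\nu=1+\lambda$ and $1/\rho=1+m/\lambda$. Any deterministic planner with the same $\rho$ has

$$\frac1\nu\ \ge\ 1+\lambda-\frac{\lambda^2}{m+\lambda}\ >\ \lambda.$$

The same inequality (5) shows that a deterministic planner with a constant nominal guarantee has $\rho=O(1/m)$. The rate found in [4] is thus the correct one whenever nominal performance must remain constant.

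### 4.2 Randomized Coordination

The bounds (5) also apply to a randomized planner if $D$ may be chosen after its output is seen and the guarantees must hold for every outcome. Suppose instead that $D$ is fixed first. We then define both guarantees with $\mathbb E[W(a_N)]$ in place of $W(a_N)$.

**Theorem 4** *There are constants $c,C>0$ such that the following statements hold for every $m\ge2$, over the class of all monotone submodular instances, when $D$ is fixed in advance.*

(i) *Some randomized planner has $\rho\ge c\,m^{-1/4}/\log^3m$ and $\nu\ge1/4$.*

(ii) *Every randomized planner has $\rho\le C\,m^{-1/4}\log m$.*

Appendix C contains the proof. Randomization halves the exponent a second time and escapes the trade-off in (5), but a polynomial loss remains. The planner in (i) comes from the minimax theorem, and we do not claim that it is efficient. The instances in (ii) use general submodular functions, so (ii) makes no claim about covering problems.

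## 5 Conclusion

With $m$ defective agents and monotone submodular welfare, the best deterministic guarantee has order $m^{-1/2}$, and a utility design attains it at every equilibrium. Local rules cannot exceed order $m^{-1}$. Against a defective set fixed in advance, the best randomized guarantee is $m^{-1/4}$ up to logarithmic factors. The exact deterministic value for $m=1$ and for non-square $m$ remains open, as does the randomized exponent for covering problems.

## Appendix A: Proofs of Theorem 1 and Proposition 2

The first lemma shows that a deviation does not affect agents whose utility is below the deviator's both before and after the move. It adapts the lexicographic argument for routing games with progressive filling [9].

**Lemma 1** *Let $a$ and $a'$ agree outside agent $i$. Let $u$ and $u'$ be balanced for $a$ and $a'$, with $u_i\le u_i'$. Then every $j$ with $u_j\ne u_j'$ has $\min\{u_j,u_j'\}\ge u_i$. If $u_i<u_i'$, every such $j$ has $u_j'>u_i$. If $a=a'$, then $u=u'$.*

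*Proof* Suppose $u\ne u'$. Let $s$ be the least value of $\min\{u_j,u_j'\}$ over the agents with $u_j\ne u_j'$.

First suppose that some $j$ has $u_j'=s<u_j$, and let $S$ be its bottleneck under $u'$. Every $k\in S$ has $u_k'\le s$, so $u_k\ge u_k'$ by the choice of $s$. The left side of (2) is therefore strictly larger at $u$ than at $u'$, where it equals $W(a_S')$. Since $u$ is feasible for $a$, we have $a_S\ne a_S'$. Thus $a\ne a'$, $i\in S$ and $u_i'\le s$.

Symmetrically, if some $j$ has $u_j=s<u_j'$, then $a\ne a'$ and $u_i\le s$. One of the two cases occurs, so $a\ne a'$ and $s\ge u_i$. If $u_i<u_i'$, then $s=u_i$ and the first case is impossible. □

**Lemma 2** *Let $u=U^\lambda(a)$, let $a_i$ be a best response, and let $o_i\in\mathcal A_i$. There is a set $S_i\subseteq M\setminus\{i\}$ such that $C_i=\{o_i\}\cup a_{S_i}$ satisfies*

$$W(C_i)\le\lambda u_i+\sum_{j\in S_i}\min\{u_j,u_i\}.\tag{A1}$$

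*Proof* Let $u'=U^\lambda(o_i,a_{-i})$, so $u_i'\le u_i$. Let $S_i\cup\{i\}$ be a bottleneck of $i$ under $u'$. Then $W(C_i)=\lambda u_i'+u'(S_i)$, and $u_j'\le u_i'\le u_i$ for $j\in S_i$. By Lemma 1 with the roles reversed, either $u_j=u_j'$ or $u_j\ge u_i'$. In both cases $u_j'\le u_j$. □

We combine these inequalities as follows. Suppose weights $y\ge0$ on $E$ satisfy $y(X)\le W(X)$ for all $X$. The *excess* $\Delta(X)=W(X)-y(X)$ is then nonnegative and submodular:

$$\Delta(X\cup Y)\le\Delta(X)+\Delta(Y)-\Delta(X\cap Y).\tag{A2}$$

Consequently, any family of sets $C_i$ satisfies

$$W\Big(\bigcup_iC_i\Big)\le\sum_i\Delta(C_i)+y(E).\tag{A3}$$

In particular, let $u$ be feasible for $a$. Place a weight $y_j\in[0,u_j]$ on each $a_j$, and zero on all other actions. By (2),

$$\Delta(a_T)\ge(\lambda-1)\max_{j\in T}y_j\qquad\text{for nonempty }T\subseteq M,\tag{A4}$$

and monotonicity of $W$ gives $\Delta\ge0$ on all subsets of $E$.

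**Proof of Theorem 1**

*Part 1: Existence, computation and convergence.* Start from $u=0$ and raise all unfrozen coordinates at the same rate. Whenever (2) is tight for a set that contains an unfrozen agent, freeze all agents in that set. The set is a bottleneck for each newly frozen agent, so the final vector is balanced. It is unique by Lemma 1.

If $F$ is the frozen set, the next freezing level is

$$\min_{S\not\subseteq F}\frac{W(a_S)-u(S\cap F)}{|S\setminus F|+\lambda-1}.$$

Newton's method for ratios finds this minimum in $O(|M|)$ steps, because the denominator strictly decreases in each step after the first until termination. A step at trial value $s$ minimizes the submodular function $W(a_S)-u(S\cap F)-s|S\setminus F|$ over $S\ni j$, for each $j\notin F$. This takes polynomial time [14].

Suppose agent $i$ strictly improves from utility $u_i$. By Lemma 1, the utilities below $u_i$ are unchanged, no other utility falls to $u_i$ or below, and one agent leaves the value $u_i$. The utility vector, sorted increasingly, therefore rises lexicographically. No joint action can recur.

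*Part 2: Lower bound.* Let $a$ be an equilibrium with $u=U^\lambda(a)$ and $w=W(a_N)$. Let $p$ be a nominal agent of largest utility, and put $t=u_p$. Applying (2) to $N$ gives

$$u(N)\le w-(\lambda-1)t,\qquad\text{and hence}\qquad t\le w/\lambda.\tag{A5}$$

Let $o$ attain $\mathrm{OPT}(N)$, and take $S_i$ and $C_i$ from Lemma 2 for each $i\in N$. Use the weights $y_j=\min\{u_j,t\}$, so that $y(E)\le u(N)+mt$. Since $\Delta(C_i)\le W(C_i)-y(S_i)$, inequality (A1) gives

$$\Delta(C_i)\le\lambda u_i,\qquad\text{and}\qquad\Delta(C_i)\le\lambda u_i-(t-u_i)\ \text{ if }p\in S_i.\tag{A6}$$

We claim that

$$\mathrm{OPT}(N)\le w+\lambda u(N)+(m+\eta-\lambda)t.\tag{A7}$$

*Case 1: $p$ lies in no $S_i$.* Reset $y_p$ to zero, which preserves (A6). Then (A3) gives $\mathrm{OPT}(N)\le(\lambda+1)u(N)+(m-1)t$. With (A5), this implies (A7).

*Case 2: $p\in S_k$ for some $k\in N$, and $k$ lies in no $S_i$.* Reset $y_k$ to zero, which again preserves (A6). In (A3) we save $u_k$ from $y(E)$ and $t-u_k$ from $\Delta(C_k)$. This gives the same bound as Case 1.

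*Case 3: $p\in S_k$ and $k\in S_l$ for some $k,l\in N$.* Start from $a_N$, whose excess is $w-u(N)$, and add the sets $C_i$ one at a time using (A2). Because the action sets are disjoint, the intersection of $C_i$ with the preceding union has the form $a_T$. It contains $a_p$ when $i=k$, and it contains $a_k$ when $i=l$. Note that $k\ne l$, since $l\notin S_l$. By (A4) and (A6), the final union has excess at most

$$w-u(N)+\lambda u(N)-(t-u_k)-(\lambda-1)(t+u_k).$$

Adding $y(E)$ gives $\mathrm{OPT}(N)\le w+\lambda u(N)+(m-\lambda)t+(2-\lambda)u_k$, which implies (A7).

Substituting the first inequality of (A5) into (A7) yields

$$\mathrm{OPT}(N)\le(1+\lambda)w+(m+\eta-\lambda^2)t.$$

Since $0\le t\le w/\lambda$, this proves (3).

*Part 3: Tightness.* We give two covering problems and compute utilities from (4).

In the first, $k$ nominal agents share a resource of value $k+\lambda-1$, and each has a private alternative of value $\lambda$. Staying and deviating both pay $1$. The ratio of optimal to equilibrium welfare is $1+(k-1)\lambda/(k+\lambda-1)$, which tends to $1+\lambda$.

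In the second, one nominal agent occupies a resource of value $\lambda$. Its alternative has value $\lambda+m$ and is occupied by $m$ defective agents. Both choices pay $1$, and the ratio is $1+m/\lambda$. Together, these examples match (3) when $\eta=0$. □

**Proof of Proposition 2** Let $\lambda=\sqrt{2m+1}$. The agents keep a public record of weights $y$ on $E$, initially zero. The bid size $s$ starts at $\tau_-/(|M|+\lambda)$ and doubles after each round. The last round is the first one with $\lambda s>\tau_+$.

In each round the agents are called in turn, and each may bid on one of its actions $x$. The bid is accepted if $\Delta(X)\ge\lambda s$ for every $X\ni x$, and then $y_x$ increases by $s$. This test is one submodular minimization, and it preserves $\Delta\ge0$. A nominal agent makes an acceptable bid if it has one. Otherwise it retires permanently and plays the action $a_i$ of its last accepted bid, whose size we denote by $u_i$.

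Every nominal agent succeeds in the first round, since $y(E)\le|M|s=\tau_--\lambda s$ throughout that round. None succeeds in the last round.

Let $t=\max_{i\in N}u_i$. Just before the last accepted nominal bid, we have $\Delta(a_N)\ge\lambda t$ and $y(a_N)\ge u(N)-t$. Hence $u(N)+(\lambda-1)t\le W(a_N)$.

Let $o$ attain $\mathrm{OPT}(N)$, and consider the weights after the round with bid size $2t$. When agent $i$ retired, some set $C_i\ni o_i$ had $\Delta(C_i)<2\lambda u_i$, and excesses never increase. Summing the geometric series of bids gives $y(E)\le2u(N)+4mt$. By (A3) and the identity $4m=2(\lambda^2-1)$,

$$\mathrm{OPT}(N)\le(2\lambda+2)\big(u(N)+(\lambda-1)t\big)\le(2\lambda+2)W(a_N).\qquad\square$$

## Appendix B: Proof of Theorem 3

*Part 1: Local designs.* Place $m+1$ nominal agents on one resource of value $1$, and give each a private alternative of value $1$. Let each of $m$ defective agents occupy all of the private resources. A deviation leads from a unit resource with $m+1$ users to another such resource. This is therefore an equilibrium, with welfare $1$ against an optimum of $m+1$.

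*Part 2: Decoupled designs.* Take a resource $r_0$ of value $\sqrt m$, unit resources $r_1,\dots,r_m$, and agents $0,1,\dots,m,1',\dots,m'$. Agent $0$ can select only $r_0$, and agent $i'$ only $r_i$. Agent $i\ge1$ can select $r_0$ or $r_i$. Let $x_i$ be the utility of $i$ when exactly the agents $0,\dots,m$ are on $r_0$. Let $z_i$ be its utility when it shares $r_i$ with $i'$.

Suppose $x_i\ge z_i$ for all $i\ge1$. Let $D=\{1',\dots,m'\}$ and place all nominal agents on $r_0$. This is an equilibrium, with ratio $\sqrt m/(\sqrt m+m)=1/(1+\sqrt m)$.

Otherwise $z_i>x_i$ for some $i$. Delete all primed agents except $i'$. Let $D=\{0,\dots,m\}\setminus\{i\}$, place these agents on $r_0$, and place $i$ and $i'$ on $r_i$. Since the design is decoupled, this is an equilibrium. Its ratio is again $1/(1+\sqrt m)$.

*Part 3: Planners.* Let $s=\lfloor\sqrt m\rfloor$. Take $s+1$ unit resources and $s(s+1)+1$ agents, each able to select any one resource. The planner must place some $s+1$ agents together. If the other $s^2\le m$ agents are defective, the welfare is $1$ and the optimum is $s+1$.

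For the second bound, assume $\rho>0$ and choose $V>1/\rho$. Take $m+1$ agents, each choosing between a common resource of value $V$ and a private unit resource. If the planner sends an agent to its private resource, making all other agents defective gives the ratio $1/V<\rho$. So it sends every agent to the common resource, and $\nu\le V/(V+m)$. Let $V$ decrease to $1/\rho$. □

## Appendix C: Proof of Theorem 4

The main step toward (i) concerns a known distribution over working sets whose members are all equally useful. We compare two strategies. In one, agents sample independently from their conditional marginals, as in [5]. In the other, they use correlated sampling in the manner of [11]. If the second strategy fails, a typical working set meets many others. We show that the first strategy then succeeds.

**Lemma 3** *Consider at most $n$ agents and a distribution over scenarios $(K,o)$. In each scenario, $K$ is a set of exactly $k\ge1$ agents and $o$ is a joint action of $K$ with $W(o_S)\ge|S|$ for all $S\subseteq K$. Then some joint action $a$ has $\mathbb E[W(a_K)]\ge k/(800\,n^{1/4})$.*

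*Proof* Replace $W(X)$ by $\min_{X'\subseteq X}\{W(X')+|X\setminus X'|\}$. This standard truncation [14] is monotone, submodular and at most $W$, and it preserves the hypothesis. We may therefore assume that all single-element marginals are at most $1$.

Let $b=\max_a\mathbb E[W(a_K)]$ and $g=k/b$. Any random joint action independent of $K$ also has expected welfare at most $b$. We must show $g\le800\,n^{1/4}$, so assume $g\ge800$. Set

$$t=\lfloor g/100\rfloor\ge g/200,\qquad L=\lceil25n/k\rceil\le26n/k.$$

Let $p_v=\mathbb P[v\in K]$, and ignore agents with $p_v=0$. Let $\mu_v$ be the law of $o_v$ given $v\in K$. Draw the following independently:

- scenarios $(K_j,o^j)$ for $j=0,1,2,\dots$;
- for each agent $v$, an action $Y_v\sim\mu_v$;
- for each agent $v$, a set $Q_v$ formed by $t$ further samples from $\mu_v$.

Put $X_j=\{Y_v:v\in K_j\}$, and let $j(v)$ be the first $j\ge1$ with $v\in K_j$. Divide the positive integers into consecutive blocks of length $t$. Let $Z_j$ be the union of the sets $X_{j'}$ with $j'<j$ in the block of $j$. Call $v\in K_0$ *good* if

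(a) $j(v)\le L$;

(b) $W(Q_v\mid X_0)\le t/8$;

(c) $W(Q_v\mid X_{j(v)})\le t/8$;

(d) $W(Q_v\mid Z_{j(v)})\ge t/2$.

*Step 1: Most agents are good.* Choose $v$ uniformly from $K_0$. Each agent is chosen with probability $p_v/k$. Given $v$, the scenario $(K_0,o^0)$ has the original law conditioned on containing $v$.

Condition (a) fails with probability $\sum_v(p_v/k)(1-p_v)^L\le n/(kL)\le0.04$.

For (b), submodularity gives $\sum_{v\in K_0}W(Y_v\mid X_0\setminus\{Y_v\})\le W(X_0)$. Each sample in $Q_v$ is an independent copy of $Y_v$, so its expected marginal given $X_0$ is at most $b/k$. Hence $\mathbb E[W(Q_v\mid X_0)]\le t/g$, and (b) fails with probability at most $8/g\le0.01$.

The same bound holds for (c). The pairs $(v,K_{j(v)})$ and $(v,K_0)$ have the same law, and both are independent of the sampled actions.

For (d), let $Z=X_1\cup\dots\cup X_t$. Submodularity gives

$$k\le W(Z)+W\Big(\bigcup_{v\in K_0}Q_v\Big)+\sum_{v\in K_0}W(o^0_v\mid Z\cup Q_v).$$

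The first two terms each have expectation at most $tb$. Thus $\mathbb E[W(o_v^0\mid Z\cup Q_v)]\ge1-2t/g\ge0.98$. Given $v$, the action $o_v^0$ has law $\mu_v$ and is independent of $Z$ and $Q_v$. When the samples of $Q_v$ are added to $Z$ one at a time, each therefore has expected marginal at least $0.98$. So $\mathbb E[W(Q_v\mid Z)]\ge0.98t$. Since $W(Q_v\mid Z)\le t$,

$$\mathbb P[W(Q_v\mid Z)<t/2]\le0.04.\tag{C1}$$

To pass from $Z$ to $Z_{j(v)}$, condition on $v$ and on all the samples $Y$ and $Q$. Let $\sigma$ be the least $s\ge0$ with $W(Q_v\mid X_1\cup\dots\cup X_s)<t/2$, or $\infty$ if there is none. The blocks are independent and identically distributed, so (d) fails with probability

$$\mathbb P[\sigma<j(v)\le t]\,/\,\mathbb P[j(v)\le t].$$

The event in the numerator implies that $\sigma\le t$ and $v\in K_{\sigma+1}\cup\dots\cup K_{\sigma+t}$. As $\sigma$ is a stopping time, the numerator is at most $\mathbb P[\sigma\le t]\,\mathbb P[j(v)\le t]$. Thus (d) fails with probability at most $\mathbb P[\sigma\le t]$, which averages to at most $0.04$ by (C1).

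In total, $v$ fails to be good with probability at most $0.1$. By Markov's inequality, $K_0$ has at least $k/2$ good agents with probability at least $0.8$.

*Step 2: Good agents have many different indices.* Define $a_v^*=o_v^{j(v)}$. This joint action is independent of $K_0$. Each of $W(a^*_{K_0})$ and $W(X_0)$ therefore exceeds $3b$ with probability at most $1/3$. Fix an outcome in which both are at most $3b$ and at least $k/2$ agents are good.

The agents of $K_0$ with $j(v)=j$ all follow $o^j$ in $a^*$, so there are at most $3b$ of them. Call $j$ *marked* if $j=j(v)$ for a good $v$. There are at least $k/(6b)=g/6$ marked indices, all at most $L$. In particular $L\ge t$, so they lie in at most $2L/t$ blocks.

*Step 3: A block has few marked indices.* Let $j=j(v)$ with $v$ good. Expanding the marginal of $X_0\cup Q_v$ in both orders and using submodularity gives

$$W(X_0\mid Z_j)\ge W(Q_v\mid Z_j)+W(X_0\mid Z_j\cup Q_v)-W(Q_v\mid X_0),$$

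$$W(X_0\mid Z_j\cup X_j)\le W(Q_v\mid X_j)+W(X_0\mid Z_j\cup Q_v).$$

By (b)–(d), it follows that $W(X_0\mid Z_j)-W(X_0\mid Z_j\cup X_j)\ge t/4$. These differences are nonnegative for every $j$, and within a block they telescope to at most $W(X_0)\le3b$. A block therefore contains at most $12b/t$ marked indices.

Combining Steps 2 and 3,

$$\frac g6\le\frac{24Lb}{t^2}\le\frac{24\cdot26\cdot200^2\,n}{g^3}.$$

Hence $g^4\le1.5\cdot10^8\,n$, which proves the lemma. □

**Lemma 4** *Let $n\ge2$, and let $T$ be a set of at most $n$ agents. There is a random joint action $a$ of $T$ such that $\mathbb E[W(a_H)]\ge\Omega(n^{-1/4}\log^{-3}n)\,\mathrm{OPT}(H)$ for every $H\subseteq T$.*

*Proof* For $x$ an integer power of two, let

$$T_x=\{v\in T:x\le\mathrm{OPT}(\{v\})\le4n^2x\}.$$

Call $K\subseteq T_x$ a *$(k,x)$-set* if $|K|=k$ and some joint action $o$ has $W(o_S)\ge x|S|$ for all $S\subseteq K$. Apply Lemma 3 to $W/x$ and use the minimax theorem. This gives a random joint action $a^{k,x}$ of $T_x$ under which every $(k,x)$-set has expected welfare at least $kx/(800\,n^{1/4})$.

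We claim that every $H$ with $\mathrm{OPT}(H)>0$ contains a $(k,x)$-set, where $k$ is a power of two and

$$kx\ge\frac{\mathrm{OPT}(H)}{4(1+\ln n)}.\tag{C2}$$

Take an optimal $o$ for $H$, and let $\xi_v$ be its marginal contributions in a fixed order. They sum to $\mathrm{OPT}(H)$, and $W(o_S)\ge\xi(S)$ by submodularity. For some $j$, the $j$th largest is at least $\mathrm{OPT}(H)/(j(1+\ln n))$, since otherwise their sum would be too small. Round $j$ and this contribution down to powers of two, $k$ and $x$. Then (C2) holds. Each of the $k$ largest contributors satisfies $x\le\mathrm{OPT}(\{v\})\le\mathrm{OPT}(H)\le4n^2x$, so together they form a $(k,x)$-set.

Let $\ell$ be the least integer with $2^\ell>4n^2$. Choose uniformly a power of two $k\le n$ and a residue modulo $\ell$. The sets $T_x$ with $\log_2x$ in that residue class are disjoint. Play $a^{k,x}$ on each of them, and play arbitrarily elsewhere. The pair $(k,x)$ needed for $H$ is used with probability $\Omega(\log^{-2}n)$. □

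For (ii), we first build a small component. It has $g$ possible working sets, indexed by *slots*. In each of them, every working agent has one useful action, and that action depends on the slot.

Let $g$ be large and $d=\lceil3\log_2g\rceil$. Fix a bipartite graph between $g$ agents and $g$ slots with all degrees at least $g/4$ and no complete subgraph $K_{d,d}$. A random graph of density $1/2$ has both properties with high probability, by Chernoff's bound and the estimate $g^{2d}2^{-d^2}\le g^{-d}$. An agent's actions are its incident edges, and $E_0$ is the set of all edges. For a slot $h$, let $G_h$ be the set of edges at $h$. Let $F_h$ be the set of all other edges of the agents adjacent to $h$.

**Lemma 5** *There is a monotone submodular function $f$ on $E_0$ such that $0\le f(X)\le\min\{|X|,3dg\}$ for all $X$, and $f(G_h\mid F_h)\ge g/4$ for all $h$.*

*Proof* For a set $I$ of slots, let $F_I=\bigcap_{h\in I}F_h$, with $F_\emptyset=E_0$. Define

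$$\varphi_I(X)=(3d-|I|)g+|X\setminus F_I|,\qquad f(X)=\min\Big\{|X|,\ \min_{|I|\le d}\varphi_I(X)\Big\}.$$

Monotonicity and the bounds on $f$ are immediate. If $d\le|I|\le2d$, fewer than $d$ agents are adjacent to all of $I$. Then $|F_I|\le dg$, and so $\varphi_I(X)\ge|X|$. It follows that $f\le\varphi_I$ whenever $|I|\le2d$.

Submodularity now follows from the modularity of $|X|$ and two inequalities, each checked element by element:

$$\varphi_I(X)+\varphi_{I'}(Y)\ge\varphi_{I\cap I'}(X\cup Y)+\varphi_{I\cup I'}(X\cap Y),$$

$$|X|+\varphi_I(Y)\ge\varphi_I(X\cup Y)+|X\cap Y|.$$

Finally, we check that every term defining $f(F_h\cup G_h)$ is at least $f(F_h)+|G_h|$. This is clear for the cardinality term. If $h\in I$, it holds because $G_h$ is disjoint from $F_I$. If $h\notin I$, then

$$\varphi_I(F_h\cup G_h)\ge\varphi_I(F_h)=\varphi_{I\cup\{h\}}(F_h)+g\ge f(F_h)+|G_h|.\qquad\square$$

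**Proof of Theorem 4**

*Part 1: The planner.* Take an equilibrium $a$ of $U^1$ in which all agents best respond, and let $u=U^1(a)$. Let $T$ consist of the $2m$ agents of largest utility, or all agents if there are fewer. With probability $1/2$, output $a$. Otherwise use Lemma 4 on $T$, with arbitrary actions elsewhere. Theorem 1 with $\lambda=1$ and no defective agents gives $\nu\ge1/4$.

Fix $D$, let $o$ attain $\mathrm{OPT}(N)>0$, and let $w=W(a_N)$. If $w\ge\mathrm{OPT}(N)/8$, the first output suffices. Otherwise put $\theta=\mathrm{OPT}(N)/(2m)$ and $H=\{i\in N:u_i>\theta\}$. Since $u(N)\le w$, we have $|H|\le m/4$. At most $2m$ agents in all therefore have utility above $\theta$, so $H\subseteq T$.

With weights $y_j=\min\{u_j,\theta\}$, Lemma 2 gives $\Delta(C_i)\le u_i$ for $i\in N\setminus H$. By (A3),

$$W(o_{N\setminus H})\le2u(N)+m\theta\le\tfrac34\mathrm{OPT}(N).$$

Thus $\mathrm{OPT}(H)\ge\mathrm{OPT}(N)/4$, and Lemma 4 with $n=2m$ proves (i).

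*Part 2: Arranging the components.* We join many copies of the component along an expanding incidence structure and then truncate. Balcan and Harvey [1] combine expansion and truncation in this way to construct matroids. Subtracting overlaps and then minimizing is also the idea behind Hrushovski's predimension [10].

Set

$$q=14d^2g,\qquad B=3qg,\qquad b=6d^2g,\qquad\kappa=bg/2.$$

Take disjoint copies of the component, indexed by $\Gamma\in[q]\times[B]$, with edge sets $E_\Gamma$ and functions $f_\Gamma$. There are $|M|=qBg=588d^4g^4$ agents.

Choose a permutation $\pi_{h,\ell}$ of $[B]$ for each $h\in[g]$ and $\ell\in[q]$. A *scenario* $\omega=(h,x)\in[g]\times[B]$ uses slot $h$ in each of the $q$ copies $(\ell,\pi_{h,\ell}(x))$. Every slot of every copy is used by exactly one scenario.

Let $N_\omega$ be the set of agents adjacent to the slots used by $\omega$. Let $G_\omega$ be the set of edges at those slots, which is a joint action of $N_\omega$. The sets $G_\omega$ partition $E$. If $\omega$ uses $\Gamma$, write $F_{\Gamma,\omega}$ for the copy of $F_h$ in $\Gamma$.

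For a set $J$ of scenarios, let $J_\Gamma$ consist of those that use $\Gamma$. Count collisions by $\mathrm{col}(J)=\sum_\Gamma\max\{|J_\Gamma|-1,0\}$. We claim that the permutations can be chosen so that

$$\mathrm{col}(J)\le d|J|\qquad\text{whenever }|J|\le2g.\tag{C3}$$

Choose them independently and uniformly. For $|J|=j\le2g$, reveal the $qj$ relevant values one at a time. Each lands in an already used copy with conditional probability at most $2g/(B-2g)\le1/q$. Hence

$$\mathbb P[\mathrm{col}(J)\ge dj]\le\binom{qj}{dj}q^{-dj}\le(e/d)^{dj}.$$

There are at most $(gB)^j$ such sets, and $gB(e/d)^d\to0$ as $g\to\infty$. A union bound proves (C3) for large $g$.

*Part 3: The welfare function.* For $X\subseteq E$ and a set $J$ of scenarios, define

$$\Phi(X,J)=b|J|+\sum_\Gamma\Big[f_\Gamma\Big((X\cap E_\Gamma)\cup\bigcup_{\omega\in J_\Gamma}F_{\Gamma,\omega}\Big)-\sum_{\omega\in J_\Gamma}f_\Gamma(F_{\Gamma,\omega})\Big].$$

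This function is non-decreasing in $X$. It is jointly submodular in $(X,J)$, since each $f_\Gamma$ is monotone submodular and is applied to a union, while the remaining terms are modular.

Each bracket is at least $-3dg\max\{|J_\Gamma|-1,0\}$. By (C3),

$$\Phi(X,J)\ge b|J|/2\qquad\text{whenever }|J|\le2g.\tag{C4}$$

Now let

$$W(X)=\min\Big\{\kappa,\ \min_{|J|\le g}\Phi(X,J)\Big\}.$$

Then $W$ is monotone and $W(\emptyset)=0$. By (C4), $\Phi(X,J)\ge\kappa$ when $g<|J|\le2g$. So $W(X)\le\Phi(X,J)$ for all $|J|\le2g$.

To check submodularity, take $X,Y\subseteq E$. If $W(X)$ or $W(Y)$ equals $\kappa$, the required inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Then

$$W(X)+W(Y)\ge\Phi(X\cup Y,J\cup J')+\Phi(X\cap Y,J\cap J')\ge W(X\cup Y)+W(X\cap Y).$$

*Part 4: The gap.* Fix $\omega$ and $|J|\le g$. At most $\mathrm{col}(J\cup\{\omega\})\le2d^2g$ of the copies used by $\omega$ are also used by a different scenario of $J$. At least $12d^2g$ of its copies therefore have $J_\Gamma\subseteq\{\omega\}$. In each of them, Lemma 5 and submodularity show that replacing $X=\emptyset$ by $X=G_\omega$ raises the bracket by at least $g/4$. Since $\Phi(\emptyset,J)\ge0$, we get $\Phi(G_\omega,J)\ge3d^2g^2=\kappa$. Hence $\mathrm{OPT}(N_\omega)=\kappa$.

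Now fix any joint action $a$. Every action of an agent in $N_\omega$ lies in $G_\omega$ or in some $F_{\Gamma,\omega}$. Therefore

$$W(a_{N_\omega})\le\Phi(a_{N_\omega},\{\omega\})\le b+|a_M\cap G_\omega|.$$

Since the sets $G_\omega$ partition $E$, the last term averages to $|M|/(gB)=q$ over scenarios. For every random joint action, some scenario thus has expected welfare at most

$$b+q=\frac{20}{3g}\,\mathrm{OPT}(N_\omega).$$

For large $m$, take the largest $g$ with $588d^4g^4\le m$. Then $g=\Omega(m^{1/4}/\log m)$, and $D=M\setminus N_\omega$ is an admissible defective set. This proves (ii) for large $m$. Increasing $C$ covers the remaining values. □

## References

1. Balcan MF, Harvey NJA (2011) Learning submodular functions. In: Proceedings of the 43rd ACM symposium on theory of computing
2. Dutta B, Ray D (1989) A concept of egalitarianism under participation constraints. Econometrica 57(3):615–635
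3. Dütting P, Fusco F, Lattanzi S, Norouzi-Fard A, Zadimoghaddam M (2022) Deletion robust submodular maximization over matroids. arXiv:2201.13128
4. Ferguson BL, Marden JR (2022) Robust utility design in distributed resource allocation problems with defective agents. Dyn Games Appl. https://doi.org/10.1007/s13235-022-00470-y
5. Fujii K (2025) The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655
6. Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. Math Oper Res 5(2):186–196
7. Gairing M (2009) Covering games: approximation through non-cooperation. In: Internet and network economics, pp 184–195
8. Grimsman D, Seaton JH, Marden JR, Brown PN (2020) The cost of denied observation in multiagent submodular optimization. In: 59th IEEE conference on decision and control, pp 1666–1671
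9. Harks T, Hoefer M, Schewior K, Skopalik A (2013) Routing games with progressive filling. arXiv:1308.3161
10. Hrushovski E (1993) A new strongly minimal set. Ann Pure Appl Logic 62(2):147–166
11. Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J ACM 49(5):616–639
12. Orlin JB, Schulz AS, Udwani R (2015) Robust monotone submodular function maximization. arXiv:1507.06616
13. Paccagnan D, Chandan R, Marden JR (2018) Distributed resource allocation through utility design, Part I: optimizing the performance certificates via the price of anarchy. arXiv:1807.01333
14. Schrijver A (2003) Combinatorial optimization: polyhedra and efficiency. Springer, Berlin, Chaps. 44–45
15. Singh V, Brown PN (2026) Deriving the pure price of anarchy for networked resource allocation games. arXiv:2609.12077
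16. Tzoumas V, Gatsis K, Jadbabaie A, Pappas GJ (2017) Resilient monotone submodular function maximization. arXiv:1703.07280
17. Vetta A (2002) Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In: 43rd IEEE symposium on foundations of computer science, pp 416–425
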